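# String stability and the shape of a delay-based spacing policy for vehicle platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delay-based spacing policy of Besselink and Johansson trades timing errors against velocity errors linearly, and it owes its disturbance string stability to a weight on the lead vehicle. This paper determines how the required weight, and the platoon length that is safe without it, depend on the shape of the trade-off. The platoon starts in formation and tracks a static, odd policy $\phi$, with slopes between two positive constants, up to an arbitrary error of size at most $\rho$. It is safe if all timing errors stay below a margin $D$. For every such policy, the critical length and the inverse critical weight are bounded on both sides through an integral that measures the local distance of $\phi$ from affine functions. As $\rho\to0$, both quantities have exact order $\rho^{-(K+1)}$ if $\phi$ has $K$ affine pieces on $[0,D]$. If $\phi$ is $C^2$ there, $\sqrt\rho$ times their logarithm tends to $\frac12\int_0^D\sqrt{|\phi''|}$. The rates that a single policy can attain are characterized by a square-integrability condition.

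## I. Introduction

A spacing policy tells each vehicle in a platoon where to be relative to its predecessor. Under the delay-based policy of Besselink and Johansson [1], a vehicle passes every point of the road a fixed time after its predecessor, so that all vehicles share one velocity profile in space. To damp perturbations, the requirement is relaxed: a vehicle that is late is asked to drive faster. The same work extends string stability [2] to disturbances acting on all vehicles. It proves this property whenever the policy gives positive weight to the lead vehicle, for every controller that tracks the policy robustly.

Since the policy decides string stability, it is natural to ask which of its features matter. The relaxation in [1] is exactly linear in the spatial domain. The question of this paper is how the *shape* of the relaxation determines the weight that the leader must receive, and the length that a platoon may have when this weight is zero.

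Nonlinear policies and controllers are studied in [3]–[5], with emphasis on tracking, safety and the propagation of leader maneuvers. Simulations in [6] indicate that nonlinear control can slow the growth of disturbances. For persistent disturbances on all vehicles, bounds independent of the length are obtained with leader information in [7], and are ruled out for homogeneous sampled controllers with only relative measurements in [8]. For linear headway control, a quantitative relation between length and admissible disturbance is proposed as future work in [9]. Closest to the present setting is [10, Remark 11], where a nonlinear policy is tracked within a tolerance. The resulting bound loses one tolerance per vehicle, and it is noted that deviations of the order of the square root of the length can occur. None of these works relates the worst-case growth to the shape of the policy.

Four results are proved here. They concern static, odd policies with slopes between two positive constants, tracked within a tolerance $\rho$ by a platoon that starts in formation. First, the critical length and the inverse critical leader weight are estimated on both sides for every such policy. Second, for piecewise affine policies their exact order is found: the linear policy gives $\rho^{-2}$, and every corner adds a factor $\rho^{-1}$. Third, for $C^2$ policies the logarithmic asymptotics are found with the exact constant, without any convexity assumption. Fourth, the best rates are determined, both for policies tuned to $\rho$ and for a single policy.

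Several ideas come from other fields. The potential (7) and the use of nested scales in worst-case trajectories are familiar from gradient clock synchronization [11], [12], where nodes react to neighbors on both sides. Measuring nonlinearity by the distance from affine functions follows Marconi [13], who treats unperturbed conservation laws. For Hamilton–Jacobi equations with rough coefficients, Hölder estimates and the failure of Lipschitz estimates are given in [14]. The maximum principles below are related to the two-point and three-point arguments of [15] and [16]. The worst case for smooth policies was suggested by the logarithmic extremal of the John–Nirenberg inequality [17].

Section II introduces the policies. Section III gives the general estimate and the maximum principle behind it, and Section IV treats the choice of policy. Examples and conclusions follow in Sections V and VI. The theorems are proved in the Appendix.

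*Notation.* A ring denotes differentiation with respect to the road position $s$. Logarithms are natural. The relation $a\asymp b$ means that $a/b$ stays between two positive constants as $\rho\to0$.

## II. Nonlinear spacing policies and motivation

Let $t_i(s)$ and $v_i(s)$ be the time and the velocity at which vehicle $i\in\{0,\dots,N\}$ passes $s\ge0$. Let $\Delta t$ be the nominal time gap, and let $v_{\rm ref}(s)$ be a smooth reference velocity that lies between two positive constants. Define
$$
x_i(s)=t_i(s)-i\Delta t-\int_0^s\frac{d\vartheta}{v_{\rm ref}(\vartheta)},\qquad e_i=\mathring x_i=\frac1{v_i}-\frac1{v_{\rm ref}}. \tag{1}
$$
The timing errors are $\Delta_i=x_i-x_{i-1}$ for $i\ge1$, and $\Delta_0=0$. Given a function $\phi$ and a leader weight $\mu\ge0$, the *policy error* is
$$
\delta_i=e_i+\phi(\Delta_i)+\mu(x_i-x_0). \tag{2}
$$
After division by $\kappa$, the follower policy of [1] is the case $\phi(r)=(1-\kappa_0)r/\kappa$, $\mu=\kappa_0/\kappa$. Here the leader is only asked to track $v_{\rm ref}$, so that $\delta_0=e_0$.

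**Assumption 1.** The function $\phi:\mathbb R\to\mathbb R$ is odd, and its difference quotients lie in $[\ell,L]$, where $0<\ell<L$.

This assumption is in force throughout. Whatever the vehicle dynamics and the controller, (1) and (2) give
$$
\mathring x_i=-\phi(\Delta_i)-\mu(x_i-x_0)+\delta_i,\qquad i=0,\dots,N. \tag{3}
$$
The controller will be described only by a tolerance: the $\delta_i$ are arbitrary measurable functions with $|\delta_i|\le\rho$.

*Remark 1.* Such a tolerance results from input-output linearization as in [1]. For example, for vehicles $\dot v_i=u_i+w_i$ and a gain $\gamma>0$, the feedback
$$
u_i=v_i^3\Big(\gamma\delta_i+\frac{d}{ds}\big[\phi(\Delta_i)+\mu(x_i-x_0)-1/v_{\rm ref}\big]\Big)
$$
gives $\mathring\delta_i=-\gamma\delta_i-w_i/v_i^3$. With time in place of $s$, equation (3) is also a perturbed car-following model of Newell's type [18]. ◁

The following *maximum principle* is used repeatedly. Let $F$ be the maximum of finitely many absolutely continuous functions. At almost every $s$, its derivative equals that of every function attaining the maximum. Hence $F\le m$ holds throughout if $F(0)\le m$ and if, at almost every $s$ with $F(s)>m$, some maximizing function has nonpositive derivative.

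As in [1], any positive leader weight gives disturbance string stability.

**Proposition 1.** *If $\mu>0$ and $|\delta_i|\le\rho$, then, for every $N$,*
$$
\max_i|\Delta_i(s)|\le e^{-\mu s}\max_i|\Delta_i(0)|+2\rho/\mu .
$$

*Proof.* For $i\ge1$,
$$
\mathring\Delta_i=\phi(\Delta_{i-1})-\phi(\Delta_i)-\mu\Delta_i+\delta_i-\delta_{i-1}. \tag{4}
$$
Since $\phi$ is increasing, $F=\max_i|\Delta_i|$ satisfies $\mathring F\le-\mu F+2\rho$ almost everywhere. ∎

This estimate asks for a weight of order $\rho$ and does not distinguish between policies. The weight that is actually needed is much smaller and depends strongly on $\phi$.

## III. String stability analysis with bounded policy errors

Fix a margin $D>0$ for the timing errors, and let $0<\rho<LD$. A solution of (3) is *admissible* if $x_i(0)=0$ and $|\delta_i|\le\rho$ for all $i$.

**Definition 1.** The pair $(N,\mu)$ is *$\rho$-safe* if every admissible solution satisfies $|\Delta_i(s)|<D$ for all $i$ and all $s\ge0$. The *critical length* and the *critical leader weight* are
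$$
N^*(\rho)=\min\{N:(N,0)\text{ is not $\rho$-safe}\},
$$
$$
\mu^*(\rho)=\sup\{\mu:(N,\mu)\text{ is not $\rho$-safe for some }N\}.
$$
The symbol $\Lambda(\rho)$ stands for either $N^*(\rho)$ or $L/\mu^*(\rho)$. Every statement about $\Lambda$ holds for both.

**Definition 2.** For $z\in[0,D)$, let $h_\rho(z)$ be the largest $h\le D-z$ such that $\phi$ is uniformly within $\rho$ of some affine function on $[z,z+h]$. The *nonlinearity index* of $\phi$ is
$$
\mathcal E(\rho)=\int_0^{D-\rho/L}\frac{dz}{h_\rho(z)}. \tag{5}
$$

The function $z+h_\rho(z)$ is nondecreasing, and $h_\rho(z)\ge\min\{2\rho/L,D-z\}$. Also, $\mathcal E(\rho)\ge\log(LD/\rho)$.

**Theorem 2.** *For every policy satisfying Assumption 1 and every $0<\rho<LD$,*
$$
\frac{\ell}{4L}\,e^{\mathcal E(\rho)}\le\Lambda(\rho)\le36\,e^{12\,\mathcal E(\rho/4)}. \tag{6}
$$

*Proof.* See Appendix B. ∎

All lower bounds on $\Lambda$ rest on one function. For an admissible solution on an interval $[0,\bar s]$, the *excess* over the level $q\ge0$ is
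$$
M(q)=\max_{s\le\bar s}\ \max_{0\le j\le i\le N}\big[x_i(s)-x_j(s)-q(i-j)\big]. \tag{7}
$$
It is the largest delay that a group of consecutive vehicles accumulates beyond $q$ per vehicle. It is nonnegative, nonincreasing, Lipschitz and convex. To estimate it, note that (3) gives
$$
\mathring x_i-\mathring x_j\le\phi(\Delta_j)-\phi(\Delta_i)-\mu(x_i-x_j)+2\rho. \tag{8}
$$

**Lemma 3.** *Every admissible solution satisfies*
$$
M(0)\le\min\{4\rho N/\ell,\ 2\rho/\mu\}, \tag{9}
$$
*where $2\rho/0=\infty$. Moreover, for all $p\ge0$, all $i$ and all $s\le\bar s$,*
$$
\Delta_i(s)\le p+2\sqrt{\rho M(p)/\ell}. \tag{10}
$$

*Proof.* Put $a=2\rho/\ell$. If $\max_i(x_i-x_0-ai)$ is positive, a maximizer has $\Delta_i\ge a$ and $x_i>x_0$, so its derivative is nonpositive by (8). Thus $x_i-x_0\le aN$, and by symmetry $|x_i-x_0|\le aN$. If $\max_{j\le i}(x_i-x_j)$ exceeds $2\rho/\mu$, a maximizer has $\Delta_i\ge0\ge\Delta_j$, and (8) applies again. This proves (9).

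For (10), put $b=\sqrt{2aM(p)}$, $k_0=\lfloor b/a\rfloor+1$, and
$$
\Omega(k)=\sum_{r=0}^{k-1}(p+b-ra),\qquad 0\le k\le k_0 .
$$
All summands are nonnegative, and $\Omega(k_0)-pk_0\ge k_0b/2\ge M(p)$. Let $F$ be the maximum of $x_i-x_j-\Omega(i-j)$ over $0\le i-j\le k_0$. If $F>0$, a maximizer has $1\le k=i-j\le k_0-1$ and $x_i>x_j$. Comparison with the pairs $(i-1,j)$ and $(i,j-1)$ gives
$$
\Delta_i\ge p+b-(k-1)a,\qquad \Delta_j\le p+b-ka .
$$
The second inequality also holds for $j=0$, as $\Delta_0=0$. By (8), the derivative is at most $-\ell a+2\rho=0$. Hence $F\le0$, and the case $i-j=1$ gives (10). ∎

The next lemma is the main tool. It shows that the excess decreases rapidly across levels where $\phi$ is far from affine.

**Lemma 4.** *Let $0\le q_0<\dots<q_n$ and $m_0,\dots,m_n>0$. Put*
$$
S_k=\sum_{l\le k}m_l,\qquad \bar q_k=\frac1{S_k}\sum_{l\le k}m_lq_l,\qquad J_k=\frac1{S_k}\sum_{l\le k}m_l\phi(q_l)-\phi(\bar q_k).
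$$
*Suppose that $J_k\ge2\rho$ for all $k=1,\dots,n$, or that $J_k\le-2\rho$ for all these $k$. Then every admissible solution satisfies*
$$
M(\bar q_n)\le\frac{m_0}{S_n}\,M(q_0). \tag{11}
$$

*Proof.* Suppose first that $J_k\ge2\rho$. Let $F$ be the maximum of
$$
\sum_{l=0}^n m_l\big[x_{i_l}-x_j-q_l(i_l-j)\big]
$$
over all $j$ and all $i_0,\dots,i_n\ge j$. Then $F(0)=0$.

Consider a maximizer at a position where $F>m_0M(q_0)$. Each bracket is maximal for the given $j$, so the brackets are nonnegative and nonincreasing in $l$. Let $k$ be the last index with a positive bracket. The bracket with $l=0$ is at most $M(q_0)$, so $k\ge1$. One may take $i_l=j$ for $l>k$.

For $l\le k$, positivity gives $i_l>j$ and $x_{i_l}>x_j$, and comparison with $i_l-1$ gives $\Delta_{i_l}\ge q_l$. If $j\ge1$, replace $j$ and all $i_l$ with $l>k$ by $j-1$. This changes the sum by $S_k(\Delta_j-\bar q_k)$, so $\Delta_j\le\bar q_k$. The same holds trivially for $j=0$. By (8), the derivative of the sum is at most
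$$
\sum_{l\le k}m_l\big[\phi(\bar q_k)-\phi(q_l)+2\rho\big]=S_k(2\rho-J_k)\le0 .
$$
Hence $F\le m_0M(q_0)$. Taking all $i_l$ equal gives (11).

If $J_k\le-2\rho$, maximize instead $\sum_l m_l[x_i-x_{j_l}-q_l(i-j_l)]$ over all $i$ and all $j_0,\dots,j_n\le i$. Define $k\ge1$ as before, and take $j_l=i$ for $l>k$. For $l\le k$ one has $j_l<i$, $x_i>x_{j_l}$ and $\Delta_{j_l}\le q_l$. Replacing $i$ and all $j_l$ with $l>k$ by $i-1$ shows that $\Delta_i\ge\bar q_k$. The derivative is therefore at most $S_k(J_k+2\rho)\le0$, and (11) follows in the same way. ∎

If $(N,\mu)$ is not $\rho$-safe, some admissible solution reaches the margin. Stop it at the first position $\bar s$ where this happens. By oddness, it may be assumed that $\Delta_i(\bar s)=D$ for some $i$. Such a *violating* solution has $M(D)=0$ and $M(q)\ge D-q$. By (9),
$$
M(0)\ge m\ \text{ for all violating solutions}\quad\Longrightarrow\quad\Lambda(\rho)\ge\frac{\ell m}{4\rho}. \tag{12}
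$$

*Remark 2.* By (2), (9) and symmetry, $|e_i|\le\phi(D)+3\rho$ until the margin is reached. Safety therefore also bounds the velocity errors. The velocities defined by (1) remain positive and bounded if $\phi(D)+3\rho<1/\sup v_{\rm ref}$. ◁

## IV. Policy design

### A. Piecewise affine policies

**Theorem 5.** *Let $\phi$ satisfy Assumption 1 and be piecewise affine on $[0,D]$, with $K$ pieces of lengths $d_1,\dots,d_K$ and slopes $c_1,\dots,c_K$, where $c_{k+1}\ne c_k$. Then*
$$
\Lambda(\rho)\asymp\rho^{-(K+1)} .
$$
*If $2\rho\le|c_{k+1}-c_k|\,d_kd_{k+1}/(d_k+d_{k+1})$ for all $k<K$, then*
$$
\Lambda(\rho)\ge\Big(\frac{\ell d_K}{4\rho}\Big)^2\ \prod_{k=1}^{K-1}\frac{|c_{k+1}-c_k|\,d_k}{2\rho}. \tag{13}
$$

*Proof.* See Appendix C. ∎

A linear policy thus needs a leader weight of order $\rho^2$, and without it tolerates a length of order $\rho^{-2}$. No policy has a worse order, since (10) with $p=0$ and (12) always give $\Lambda\ge(\ell D/(4\rho))^2$.

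*Remark 3.* The effect of a corner has a simple interpretation. Timing errors on either side of it travel through the platoon at different speeds. A group of large errors can only grow while it is carried by a longer group of smaller errors, and the difference in speed makes it leave that group. The sign of the difference is irrelevant. ◁

### B. Smooth policies

**Theorem 6.** *Let $\phi$ satisfy Assumption 1 and be of class $C^2$ on $[0,D]$. Then*
$$
\lim_{\rho\to0}\sqrt\rho\,\log\Lambda(\rho)=\frac12\int_0^D\sqrt{|\phi''(q)|}\,dq. \tag{14}
$$

*Proof.* See Appendix D. ∎

In particular, any nonzero curvature makes $\Lambda$ grow faster than every power of $1/\rho$. The linearization at the desired formation does not detect this.

### C. Best policies under slope bounds

**Theorem 7.** *Fix $\ell$, $L$ and $D$, and consider all policies satisfying Assumption 1.*

*(i) If the policy may depend on $\rho$, then, as $\rho\to0$,*
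$$
\frac1{15}-o(1)\le\frac{\rho}{(L-\ell)D}\ \sup_\phi\log\Lambda(\rho)\le12+o(1).
$$

*(ii) Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing. A single policy with $\log\Lambda(\rho)\ge\omega(\rho)/\rho$ for all sufficiently small $\rho$ exists if and only if*
$$
\int_0^1\omega(\rho)^2\,\frac{d\rho}{\rho}<\infty. \tag{15}
$$

*Proof.* See Appendix E. ∎

The order in (i) is attained by alternating the two extreme slopes on intervals of length proportional to $\rho$. By (ii), no single policy attains this order at all small tolerances. For $a>0$, a single policy can achieve $\log\Lambda\ge\rho^{-1}(\log(1/\rho))^{-a}$ for small $\rho$ exactly when $a>1/2$.

## V. Evaluation

In normalized units, take $D=1$, $\ell=1$, $L=3$ and $\rho=0.01$. Lemma 9 in the Appendix, with $n=1$, gives $\Lambda<5.2\cdot10^7$ for every linear policy in this class. For ten pieces of equal length with slopes alternating between $1$ and $3$, estimate (13) gives $\Lambda\ge6.25\cdot10^9$. With this policy every platoon is safe once $\mu>4.8\cdot10^{-10}$, whereas Proposition 1 requires $\mu>0.02$. These numbers illustrate the scaling. No advantage is claimed for short platoons.

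Next, let $v_{\rm ref}=\bar v$ be constant, and ask a vehicle that is late by $q\in[0,D]$ to drive at $\bar v(1+q/T)$, with $T>0$. This relaxation is linear in the velocity instead of its reciprocal. It corresponds to
$$
\phi(q)=\frac{q}{\bar v(T+q)},
$$
extended affinely beyond $D$ and oddly to $q<0$. Its linearization is the policy of [1] with $\kappa=\bar vT$ and $\kappa_0=0$, for which $N^*\asymp\rho^{-2}$. For the nonlinear policy, Theorem 6 gives
$$
\log N^*(\rho)\sim\Big(1-\sqrt{\frac{T}{T+D}}\,\Big)\sqrt{\frac{2}{\bar v\rho}} .
$$

## VI. Conclusions

For static policies satisfying Assumption 1 and tracked within a tolerance, the critical length and the critical leader weight are governed by the distance of the policy from affine functions at the scale of that tolerance. The linear policy has the worst order, each corner gains one power of the tolerance, and smooth policies obey the exact law (14).

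The upper bounds on $\Lambda$ describe what a tolerance alone can guarantee. They do not exclude better results from dynamic policies, or from controllers that restrict the policy errors further. Policies that are decreasing on some interval would also need another method, since the maximum principle uses monotonicity.

## Appendix: Proofs

### A. Worst-case trajectories

Violating solutions are obtained by sampling a function of a continuous vehicle index $y$.

**Lemma 8.** *Let $U:\mathbb R\times[s_0,s_1]\to\mathbb R$ be Lipschitz with $U(\cdot,s_0)=0$. Suppose that:*

1. *for each $s$, the derivative $U_y(\cdot,s)$ is $\nu$-Lipschitz, takes values in $[0,D]$, vanishes for $|y|\ge Y$, and has integral at most $V$;*
2. *$U_y(\cdot,s_1)=D$ on an interval of length one;*
3. *for some bounded measurable $r$, one has $|U_s+\phi(U_y)-r(s)|\le\rho_1$ for each $y$ and almost every $s$.*

*If $\rho_1+L\nu+\mu V\le\rho$, then $(N,\mu)$ is not $\rho$-safe for some $N\le2Y+1$.*

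*Proof.* Let $y^*$ be the right end of the unit interval. Put $N=\lceil y^*+Y\rceil$, $y_i=y^*-N+i$ and
$$
x_i(s)=U(y_i,s)-\int_{s_0}^sr .
$$
Then $\Delta_i$ is the mean of $U_y$ over $[y_i-1,y_i]$. This includes $i=0$, because $y_0\le-Y$. Hence $|\Delta_i-U_y(y_i,s)|\le\nu$ and $0\le x_i-x_0\le V$. The errors defined by (3) satisfy $|\delta_i|\le\rho$, and $\Delta_N(s_1)=D$. Shift $s_0$ to zero and continue the solution with $\delta_i=0$. ∎

*Remark 4.* The vehicles of Remark 1 can nearly realize these solutions if $\phi(D)<1/\sup v_{\rm ref}$ and $\rho$ is small. By (4), the solutions satisfy $|\mathring\Delta_i|\le3\rho$, and $\mu\le\rho/D<L$. Let $\mathring z_i=-\gamma z_i-\delta_i$ with $z_i(0)=0$. Then $\tilde x=x+z$ has policy errors
$$
\tilde\delta_i=-\gamma z_i+\phi(\tilde\Delta_i)-\phi(\Delta_i)+\mu(z_i-z_0).
$$
These start at zero, and they and their derivatives are $O(\rho)$, uniformly in $N$. Acceleration disturbances of size $O(\rho)$ therefore produce a timing error of at least $D-2\rho/\gamma$. The exact constant in (14) refers to policy errors only. ◁

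**Lemma 9.** *Let $0=q_0<\dots<q_n=D$ and $d_k=q_k-q_{k-1}$, with $d_1\ge\rho/(8L)$. Let $\psi$ be the piecewise affine interpolant of $\phi$ at these nodes, with slopes $c_k$. If $|\phi-\psi|\le\rho/2$ on $[0,D]$, then*
$$
\Lambda(\rho)\le576\Big(\frac{LD}{\rho}\Big)^2\prod_{k=1}^{n-1}A_k,\qquad A_k=2\Big(1+\frac{d_k}{d_{k+1}}+\frac{8d_k|c_{k+1}-c_k|}{\rho}\Big).
$$

*Proof.* Put $\epsilon=\rho/8$, $T_n=LD^2/\epsilon^2$, $T_k=A_kT_{k+1}$ and $b_k=\epsilon T_k/d_k$. Let $\zeta$ be the odd function whose derivative is $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is interpolated linearly in between. Then $|\zeta|\le3/2$. Let $a_k(s)$ rise linearly from $0$ to $1$ on $[-2T_k,-T_k]$ and be constant on either side. Define
$$
U(y,s)=\epsilon\sum_{k=1}^nT_k\,a_k(s)\,\zeta\Big(\frac{y-c_ks}{b_k}\Big),\qquad -2T_1\le s\le0 .
$$
Then $U_y=\sum_kd_kf_k$, where $f_k=a_k\zeta'((y-c_ks)/b_k)\in[0,1]$.

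If $f_{k+1}>0$, then $s>-2T_{k+1}\ge-T_k$ and
$$
|y-c_ks|\le2b_{k+1}+2|c_{k+1}-c_k|T_{k+1}\le b_k ,
$$
so $f_k=1$. Thus $(f_1,\dots,f_n)$ always has the form $(1,\dots,1,\theta,0,\dots,0)$. Consequently,
$$
\psi(U_y)=\sum_kc_kd_kf_k,\qquad |U_{yy}|\le\max_k\frac{d_k}{b_k}\le\frac\epsilon L .
$$
At most one $a_k$ varies at a time, so $|U_s+\psi(U_y)|\le3\epsilon/2$. At $s=0$, one has $U_y=D$ for $|y|\le b_n$, and $b_n>1$.

Lemma 8 now applies for every $\mu\le1/(6T_1)$, with
$$
r=0,\quad \rho_1=\tfrac{11}2\epsilon,\quad \nu=\epsilon/L,\quad Y=2b_1+2LT_1\le4LT_1,\quad V=6\epsilon T_1 .
$$
Hence $N^*\le8LT_1+1$ and $L/\mu^*\le6LT_1$. Both are at most $9LT_1$, which is the stated bound. ∎

### B. Proof of Theorem 2

*Lower bound.* Consider a violating solution. It is claimed that
$$
M(z)\le-h_\rho(z)M'(z) \tag{16}
$$
at every $z\in(0,D)$ where $M$ is differentiable. If $h_\rho(z)=D-z$, this follows from convexity and $M(D)=0$.

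Otherwise, take $h$ with $h_\rho(z)<h\le D-z$. By Chebyshev's alternation theorem, the error of the best affine approximation of $\phi$ on $[z,z+h]$ attains its maximal modulus with alternating signs at three points $p<q<r$. This modulus exceeds $\rho$. Writing $q=\theta p+(1-\theta)r$ gives
$$
|\theta\phi(p)+(1-\theta)\phi(r)-\phi(q)|>2\rho .
$$
Lemma 4 with $n=1$ yields $M(q)\le\theta M(p)$. By convexity,
$$
M'(z)\le\frac{M(q)-M(p)}{q-p}\le-\frac{M(p)}{r-p},
$$
and therefore
$$
M(z)+M'(z)(r-z)\le M(p)+M'(z)(r-p)\le0 .
$$
So $M(z)\le-hM'(z)$, and $h\downarrow h_\rho(z)$ proves (16).

Integration gives $\rho/L\le M(D-\rho/L)\le e^{-\mathcal E(\rho)}M(0)$. The lower bound follows from (12).

*Upper bound.* Put $\rho'=\rho/4$ and $h=h_{\rho'}$. Starting from $q_0=0$, define $h_k=h(q_{k-1})$ and $q_k=q_{k-1}+h_k/2$, as long as this value is at most $D-\rho'/L$. These steps have length at least $\rho'/(2L)$, so there is a first index $n$ at which the condition fails. Set $q_n=D$.

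Since $q_{n-1}+h_n\le D$, the failure implies $h_n<2\rho'/L$. Hence $h_n=D-q_{n-1}=d_n$. Also $h_1\ge2\rho'/L>h_n$, so $n\ge2$ and $d_1\ge\rho'/L$. On each piece, $\phi$ is within $\rho'$ of an affine function, and thus within $\rho/2$ of its chord. Lemma 9 is therefore applicable.

Let $k<n$. Monotonicity of $z+h(z)$ gives $h_{k+1}\ge d_k$, so $d_{k+1}\ge d_k/2$. The interval $[q_k,q_k+d_k]$ lies in both $[q_{k-1},q_{k-1}+h_k]$ and $[q_k,q_k+h_{k+1}]$. Let $c$ be the slope of its chord. Where $\phi$ is within $\rho'$ of an affine function, the slope of a chord over a length $d$ differs from the slope of that function by at most $2\rho'/d$. It follows that
$$
|c_k-c|\le4\rho'/d_k,\qquad |c_{k+1}-c|\le6\rho'/d_k .
$$
Thus $A_k\le46<(3/2)^{10}$.

It remains to count the nodes. On $[q_{k-1},q_k]$ one has $h(z)\le h_{k+1}+q_k-z$. By the inequality of arithmetic and geometric means,
$$
\int_{q_{k-1}}^{q_k}\frac{dz}{h(z)}\ge\log\Big(1+\frac{h_k}{2h_{k+1}}\Big)\ge\log\frac32+\frac13\log\frac{h_k}{h_{k+1}} .
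$$
Summing over $k<n$ and using $h_1>h_n$ gives $(n-1)\log(3/2)\le\mathcal E(\rho')$. Hence $\prod_kA_k\le e^{10\mathcal E(\rho')}$. Finally,
$$
576(LD/\rho)^2=36(LD/\rho')^2\le36e^{2\mathcal E(\rho')},
$$
and Lemma 9 gives the upper bound. ∎

### C. Proof of Theorem 5

Let $0=q_0<\dots<q_K=D$ be the endpoints of the pieces. For small $\rho$, Lemma 9 applies with $\psi=\phi$ and $A_k=O(1/\rho)$. This gives $\Lambda=O(\rho^{-(K+1)})$.

For $k<K$, put
$$
\theta_k=\frac{2\rho}{|c_{k+1}-c_k|d_k},\qquad r_k=q_k+\frac{\theta_kd_k}{1-\theta_k}.
$$
The condition on $\rho$ ensures that $\theta_k<1$ and $r_k\le q_{k+1}$. The levels $q_{k-1}$ and $r_k$, with weights $\theta_k$ and $1-\theta_k$, have mean $q_k$, and
$$
J_1=\theta_kd_k(c_{k+1}-c_k)=\pm2\rho .
$$
Lemma 4 gives $M(q_k)\le\theta_kM(q_{k-1})$. For a violating solution, (10) with $p=q_{K-1}$ gives $M(q_{K-1})\ge\ell d_K^2/(4\rho)$. Together with (12), these estimates prove (13), and hence the matching order. ∎

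### D. Proof of Theorem 6

*Lower bound.* Suppose that $|\phi''|\ge c>0$ on $[p,p']\subset[0,D]$, and put $\sigma=2\sqrt{\rho/c}$. It is claimed that
$$
M(p')\le e^{2-(p'-p)/\sigma}M(p). \tag{17}
$$
This is trivial unless $p'-p>2\sigma$. In that case, fix a small $\theta>0$ and put $R=\sigma/\sqrt{1-\theta}$. Start with $q_0=p$ and $q_1=p+2\sigma$, with equal weights. For $k\ge1$, add the level $q_{k+1}=\bar q_k+R$, with weight determined by $m_{k+1}=\theta S_{k+1}$.

The levels increase, and each step moves the mean by $\theta R$. The weighted variances $\sigma_k^2$ of $q_0,\dots,q_k$ satisfy $\sigma_1^2=\sigma^2$ and
$$
\sigma_{k+1}^2=(1-\theta)\sigma_k^2+\theta(1-\theta)R^2 ,
$$
so they all equal $\sigma^2$. Let $n$ be the last index with $q_n\le p'$. By Taylor's formula, $J_1,\dots,J_n$ have the sign of $\phi''$ and modulus at least $c\sigma^2/2=2\rho$. Lemma 4 gives
$$
M(p')\le M(\bar q_n)\le\tfrac12(1-\theta)^{n-1}M(p).
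$$
As $\theta\to0$, one has $n\theta\to(p'-p)/\sigma-2$, which proves (17).

Now fix $D'<D$ and a partition of $[0,D']$ into $m$ intervals $I$. For a violating solution, (17) yields
$$
D-D'\le M(D')\le M(0)\exp\Big(2m-\frac1{2\sqrt\rho}\sum_I|I|\min_I\sqrt{|\phi''|}\Big).
$$
Apply (12) and let $\rho\to0$. Refining the partition and letting $D'\to D$ proves the lower bound in (14).

*Upper bound.* The worst case is built by prescribing, for each level $q$, the interval of vehicles whose timing error exceeds $q$.

Fix $\eta\in(0,1)$. Choose positive $C^1$ functions $k^-,k^+$ on $[0,D]$ with
$$
k^->\phi'',\qquad k^+>-\phi'',\qquad k:=k^-+k^+\le|\phi''|+\eta .
$$
Constants below may depend on these choices, but not on $\rho$, which is taken small. Put
$$
\epsilon=2\sqrt{(1-\eta)\rho},\quad \lambda=\frac{\sqrt k}{\epsilon},\quad g^\pm=\frac{k^\pm}{\lambda},\quad \tau_1=\rho^{-2},\quad \tau_0=\tau_1\exp\Big(1+\int_0^D\lambda\Big).
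$$
Write $\tau=-s\in[\tau_1,\tau_0]$, and define
$$
z(q,\tau)=\log\frac{\tau_0}{\tau}-\int_0^q\lambda,\qquad 
G(z)=\begin{cases}z,&z\le2,\\ 2e^{z-2},&z\ge2.\end{cases}
$$
For $q\in[0,D]$, let $I_q=(\alpha,\beta)$, where
$$
\alpha=-\tau\big(\phi'(q)+g^-(q)G(z)\big),\qquad \beta=-\tau\big(\phi'(q)-g^+(q)G(z)\big).
$$
This interval is empty when $z\le0$. Let $b=b(\tau)$ be the largest $q\in[0,D]$ with $z\ge0$. Finally, set
$$
U(y,s)=\int_0^D\big|I_q\cap(-\infty,y)\big|\,dq .
$$
At $\tau=\tau_0$ all intervals are empty, so $U=0$. The three conditions of Lemma 8 are checked in turn.

*Condition 1.* For almost every $z\ge0$ one has $G'\ge1$ and $0\le G\le2G'$. Moreover, $(g^\pm)'=O(\epsilon)$. Hence, for some $c>0$ and almost every $q\le b$,
$$
\partial_q\alpha=\tau\big(k^-G'-(g^-)'G-\phi''\big)\ge c\tau,
$$
$$
-\partial_q\beta=\tau\big(k^+G'-(g^+)'G+\phi''\big)\ge c\tau .
$$
The intervals are therefore nested. The function $f=U_y=|\{q:y\in I_q\}|$ takes values in $[0,D]$ and is Lipschitz in $y$ with constant $\nu=1/(c\tau_1)=O(\rho^2)$. Since $G(z)\le e^z$, one has $\tau G(z(0,\tau))\le\tau_0$. Thus $Y$ and $V$ can be taken to be $O(\tau_0)$.

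*Condition 2.* At $\tau=\tau_1$ one has $z(D,\tau_1)=1$. So $f=D$ on $I_D$, whose length is $\tau_1\epsilon\sqrt{k(D)}>1$.

*Condition 3.* Put $H(z)=z-z^2/2$ on $[0,2]$ and $H(z)=0$ for $z\ge2$. Then $0\le H\le1/2$ and, for $z\ge0$ with $z\neq2$,
$$
\partial_s\big(\tau G(z)\big)=G'(z)-G(z)=H'(z).
$$
Fix $(y,s)$. The integrand defining $U$ is uniformly Lipschitz in $s$, and is differentiable in $s$ for all but finitely many $q$. It may thus be differentiated under the integral.

A level $q<f$ has $y\in I_q$ and contributes $-\phi'(q)+g^-H'$. The intervals with $f<q<b$ lie either all to the right of $y$, where they contribute zero, or all to its left, where they contribute $(g^-+g^+)H'$. With $r_0(s)=\int_0^bg^-H'\,dq$, the quantity $U_s+\phi(f)-r_0$ therefore equals
$$
-\int_f^bg^-H'(z)\,dq\qquad\text{or}\qquad\int_f^bg^+H'(z)\,dq. \tag{18}
$$
The integrands vanish unless $z<2$, which forces $b-q=O(\epsilon)$. Furthermore, $g^\pm=\epsilon^2\lambda k^\pm/k$ and $\partial_qz=-\lambda$. With $\theta^\pm=k^\pm(b)/k(b)$, it follows that, uniformly in $(y,s)$,
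$$
\int_f^bg^\pm H'(z)\,dq=\epsilon^2\theta^\pm\big[H(z(f,\tau))-H(z(b,\tau))\big]+O(\epsilon^3).
$$
For fixed $s$, the leading terms of the two expressions in (18) lie in two intervals. Both contain zero, and their lengths are $\epsilon^2\theta^-/2$ and $\epsilon^2\theta^+/2$. As $\theta^-+\theta^+=1$, their union is an interval of length at most $\epsilon^2/2=2(1-\eta)\rho$. Let $r$ be $r_0$ plus the midpoint of this union. Condition 3 then holds with $\rho_1=(1-\eta)\rho+O(\rho^{3/2})$.

For small $\rho$, Lemma 8 applies to every $\mu\le\rho^2/\tau_0$. Hence $\Lambda=O(\tau_0\rho^{-2})$, and
$$
\limsup_{\rho\to0}\sqrt\rho\,\log\Lambda(\rho)\le\frac1{2\sqrt{1-\eta}}\int_0^D\sqrt{|\phi''|+\eta}\;dq .
$$
Letting $\eta\to0$ completes the proof. ∎

### E. Proof of Theorem 7

*(i)* The function $\phi(q)-(L+\ell)q/2$ has Lipschitz constant at most $(L-\ell)/2$. Hence $h_\rho(z)\ge\min\{4\rho/(L-\ell),D-z\}$ and
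$$
\mathcal E(\rho)\le\frac{(L-\ell)D}{4\rho}+\log\frac{LD}{\rho}.
$$
Theorem 2 gives the upper bound.

For the lower bound, alternate the slopes $\ell$ and $L$ on intervals of length $d=5\rho/(L-\ell)$. Every subinterval of $[0,D]$ of length $3d$ contains two complete consecutive pieces. Their common endpoint deviates from their chord by $5\rho/2>2\rho$. Thus $h_\rho\le3d$ and $\mathcal E(\rho)\ge(D-\rho/L)/(3d)$, and Theorem 2 applies again.

*(ii), necessity.* The following result of Dorronsoro [19] is used; see also Jones [20]. Let $g:\mathbb R\to\mathbb R$ be Lipschitz with compact support, and let $a(z,t)$ be its uniform distance from the affine functions on $[z,z+t]$. Then, with an absolute constant $C$,
$$
\int_{\mathbb R}\int_0^\infty\frac{a(z,t)^2}{t^3}\,dt\,dz\le C\int_{\mathbb R}|g'|^2. \tag{19}
$$
Let $g$ be such an extension of $\phi|_{[0,D]}$, and put $\tilde h_\rho(z)=\sup\{t:a(z,t)\le\rho\}$. Then $h_\rho(z)=\min\{\tilde h_\rho(z),D-z\}$, so
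$$
\mathcal E(\rho)\le\int_0^D\frac{dz}{\tilde h_\rho(z)}+\log\frac{LD}\rho .
$$
Since $\tilde h_\rho(z)^{-2}$ is the integral of $2t^{-3}$ over $\{t:a(z,t)>\rho\}$, Tonelli's theorem gives
$$
\int_0^\infty\frac{\rho^2}{\tilde h_\rho(z)^2}\,\frac{d\rho}\rho=\int_0^\infty\frac{a(z,t)^2}{t^3}\,dt .
$$
By the Cauchy–Schwarz inequality and (19), the function $\rho\,\mathcal E(\rho)$ is square integrable near zero with respect to $d\rho/\rho$. The upper bound in (6) now forces (15).

*(ii), sufficiency.* Assume (15). Replacing $\omega(\rho)$ by $\max\{\omega(\rho),\sqrt\rho\}$, one may suppose that $\omega(\rho)/\rho\to\infty$. Put $b_j=32\,\omega(2^{-j})/D$. By monotonicity and (15), $\omega(\rho)\to0$ and there is $j_0$ with
$$
\sum_{j\ge j_0}b_j^2\le(L-\ell)^2/32 .
$$
Let $R_j$ equal $1$ on the left half and $-1$ on the right half of each dyadic subinterval of $[0,D]$ of length $2^{-j}D$. Stop the series $\sum_{j\ge j_0}b_jR_j$ as soon as a partial sum exceeds $(L-\ell)/4$ in modulus. The stopped series converges in $L^2$ and is bounded by $(L-\ell)/2$. Let $\phi'$ be $(L+\ell)/2$ plus its sum, with $\phi(0)=0$, and extend $\phi$ so that Assumption 1 holds.

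By Kolmogorov's maximal inequality, stopping occurs on at most half of $[0,D]$. For each $j\ge j_0$, the term $b_jR_j$ is therefore present on at least $2^{j-1}$ dyadic intervals of length $2^{-j}D$. On such an interval, earlier terms are constant, and later terms have zero mean on each half. At its midpoint, $\phi$ thus deviates from its chord by exactly $b_j2^{-j-1}D$.

For small $\rho$, choose $j$ with $4\omega(\rho)/\rho\le2^j<8\omega(\rho)/\rho$. Then $j\ge j_0$ and $2^{-j}\ge\rho$, so $b_j\ge32\omega(\rho)/D$ and the deviation is at least $2\rho$. By Lemma 4 with two equal weights, the excess drops by at least a factor two between the left end and the midpoint of each such interval. A violating solution therefore satisfies
$$
\rho D/2\le2^{-j-1}D\le M(D-2^{-j-1}D)\le2^{-2^{j-1}}M(0).
$$
By (12), $\log\Lambda(\rho)\ge(2\log2)\,\omega(\rho)/\rho-O(1)$. This exceeds $\omega(\rho)/\rho$ for small $\rho$. ∎

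## References

[1] B. Besselink and K. H. Johansson, "String stability and a delay-based spacing policy for vehicle platoons subject to disturbances," *IEEE Trans. Autom. Control*, vol. 62, 2017; arXiv:1702.01031.

[2] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[3] D. Yanakiev and I. Kanellakopoulos, "Nonlinear spacing policies for automated heavy-duty vehicles," *IEEE Trans. Veh. Technol.*, vol. 47, 1998.

[4] P. Wijnbergen, M. Jeeninga and B. Besselink, "Nonlinear spacing policies for vehicle platoons: A geometric approach to decentralized control," *Syst. Control Lett.*, vol. 153, 2021.

[5] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Nonlinear adaptive cruise control of vehicular platoons," arXiv:2007.07054.

[6] H. Hao and P. Barooah, "Decentralized control of large vehicular formations: stability margin and sensitivity to external disturbances," arXiv:1108.1409.

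[7] J. Monteil, G. Russo and R. Shorten, "On $\mathcal L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems," arXiv:1801.07564.

[8] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858.

[9] A. Farnam and A. Sarlette, "About strong string stability of a vehicle chain with time-headway control," arXiv:1810.12610.

[10] P. S. Trakas, C. P. Bechlioulis and T. Berger, "Safe platooning under input constraints with link-wise velocity string stability," arXiv:2610.39964.

[11] R. Fan and N. Lynch, "Gradient clock synchronization," *Distrib. Comput.*, vol. 18, 2006.

[12] C. Lenzen, T. Locher and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, 2010.

[13] E. Marconi, "Regularity estimates for scalar conservation laws in one space dimension," arXiv:1708.07687.

[14] P. Cannarsa and P. Cardaliaguet, "Hölder estimates in space-time for viscosity solutions of Hamilton–Jacobi equations," arXiv:0903.5197.

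[15] B. Andrews and J. Clutterbuck, "Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable," *J. Differential Equations*, vol. 246, 2009.

[16] N. J. Korevaar, "Convex solutions to nonlinear elliptic and parabolic boundary value problems," *Indiana Univ. Math. J.*, vol. 32, 1983.

[17] L. Slavin and V. Vasyunin, "Sharp results in the integral-form John–Nirenberg inequality," *Trans. Amer. Math. Soc.*, vol. 363, 2011.

[18] G. F. Newell, "Nonlinear effects in the dynamics of car following," *Oper. Res.*, vol. 9, 1961.

[19] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, vol. 95, 1985.

[20] P. W. Jones, "Square functions, Cauchy integrals, analytic capacity, and harmonic measure," in *Harmonic Analysis and Partial Differential Equations*, Lecture Notes in Math., vol. 1384, Springer, 1989.
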